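\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sst}{s_{\mathrm{stat}}}
\newcommand{\sco}{s_{\mathrm{comp}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf Statistical and computational limits of the weighted edge-count test for unbalanced Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted edge-count test of Chen, Chen and Su is designed for location alternatives with unequal sample sizes, and it can be run on any similarity graph. We determine how much a better graph can improve it. We consider two normal samples with identity covariance, total size $N$, dimension of order $N$, and smaller sample size $m=N^a$, $0<a<1$. The graph is built without the labels and has at most $kN$ edges, where $k=N^b$, $0\le b<1$. The standardized statistic is compared with a fixed positive critical value. Up to factors $N^{o(1)}$, the smallest squared mean difference at which some graph makes the test consistent is $\min\{\sqrt{N/m},\,N/(m\sqrt k)\}$. Under the partite planted clique conjecture, the corresponding threshold for graphs computable in polynomial time is $\min\{\sqrt N,\,N/(m\sqrt k)\}$, which is polynomially larger exactly when $b<1-a$. The Euclidean minimum spanning tree attains the second threshold when $m\le\sqrt{N/k}$. The barrier comes from the weights: on a simple polynomial-time graph, the unweighted test is consistent above $\sqrt{N/m}$.
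\end{abstract}

\section{Introduction}\label{sec:intro}

A graph-based two-sample test works in two stages. It first joins similar observations in the pooled sample, without looking at the labels, and then asks whether too many edges stay within a sample. \citet{fr} introduced the method with the minimum spanning tree (MST) and the number of between-sample edges. We refer to their statistic, on any graph, as the \emph{original edge-count test}. \citet{cf} combined the two within-sample counts in the \emph{generalized edge-count test}, which also responds to differences in scale.

\citet{ccs} noticed that the original test can lose power when one sample is enlarged. They traced this to the variation of the node degrees, and removed its effect by weighting the two within-sample counts. They recommend the resulting \emph{weighted edge-count test} for location alternatives with unequal sample sizes. Their variance bound holds for every graph, so the user is free to choose one. They use the $k$-MST, a union of $k$ successive edge-disjoint minimum spanning trees, and leave the best $k$ open.

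Later work has studied this freedom in several ways. The conditions for a normal null limit were weakened by \citet{zc24} and \citet{athreya}, and \citet{zc23} proposed graphs that are less affected by high dimension. \citet{bh19} derived the Pitman efficiency of graph-based tests. Detection thresholds for nearest-neighbor graphs in fixed dimension were found by \citet{bh20} and, for a growing number of neighbors, by \citet{kanekar}. Closest to our question, \citet{chen26} obtained the local power of the weighted statistic on the nearest-neighbor graph, for balanced Gaussian samples in logarithmic dimension. These power results evaluate a given construction, with sample sizes of the same order. We know of no earlier bound on what all constructions can achieve for unbalanced samples.

We give such a bound, and show that it is attained, in the Gaussian location model used by \citet{ccs}. The dimension is of the order of the total sample size $N$, and the smaller sample size $m$ is a power of $N$. Table~\ref{tab:rates} shows the results for graphs with $O(N)$ edges. If the partite planted clique conjecture holds, the best graph beats every graph computable in polynomial time by a factor $\min\{\sqrt m,\sqrt{N/m}\}$ in the squared mean difference. This happens although the testing problem itself is computationally trivial. The original test avoids the barrier, so the ranking of the two statistics is reversed once each is given its best efficient sparse graph.

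\begin{table}[!htp]
\caption{Squared mean difference needed for consistency, up to $N^{o(1)}$, in the setting of Section~\ref{sec:problem} with $O(N)$ edges. The lower bound in the third row uses Assumption~\ref{as:pc}. The other entries are unconditional.}\label{tab:rates}
\begin{center}
\begin{tabular}{l|l}
\hline
Difference of the sample means & $\sqrt N/m$\\
Weighted test, best graph & $\sqrt{N/m}$\\
Weighted test, best polynomial-time graph & $\min\{\sqrt N,\ N/m\}$\\
Original test, best polynomial-time graph & at most $\sqrt{N/m}$\\
\hline
\end{tabular}
\end{center}
\end{table}

The proofs draw on ideas from average-case complexity. Without the labels, the data form a transposed sparse principal component model, whose detection problem was linked to planted clique by \citet{br}. Our reduction combines the Gaussianization of \citet{mw} with the block rotations of \citet{bb}. To go beyond detection, we borrow from \citet{nr} the idea of subtracting the low-degree part of a statistic and applying a noise operator. Related amplification arguments appear in \citet{hs} and \citet{li}. The resulting polynomials are pseudo-calibrated moments in the sense of \citet{barak}, and we bound them by the trace method for graph matrices \citep{amp}. We prove the versions that we need.

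Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:limits} states the lower bounds, and Section~\ref{sec:power} constructs graphs that attain them. Section~\ref{sec:asym} gives the exact limiting power below the thresholds for graphs without large hubs. The comparison with the original test is in Section~\ref{sec:relation}. The longer proofs are in the appendices.

\section{The problem}\label{sec:problem}

Sample 1 consists of $m$ observations from $\cN(\theta+\mu,I_d)$ and Sample 2 of $n$ observations from $\cN(\theta,I_d)$, all independent. Put $N=m+n$, $p=m/N$, $q=1-p$ and $\delta=\|\mu\|_2$. A number $k\ge1$ limits the density of the graph. Throughout, $N\to\infty$ and
\begin{equation}\label{eq:regime}
d\asymp N,\qquad m=N^{a+o(1)},\qquad k=N^{b+o(1)},\qquad \delta^2=N^{s+o(1)},
\end{equation}
where $0<a<1$, $0\le b<1$ and $s\in\mathbb R$ are fixed. The symbol $O(\cdot)$ denotes an upper bound and $\asymp$ denotes equal order. For comparison, $mq$ times the squared distance between the sample means has the noncentral law $\chi^2_d(mq\delta^2)$. The test based on it therefore has its threshold at $s=1/2-a$.

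List the pooled observations in uniformly random order as the rows $X_1,\dots,X_N$ of a matrix $X$. Let $y_i$ indicate that row $i$ belongs to Sample 1, and let $v_i=y_i-p$. A \emph{graph rule} maps $X$, possibly with randomization, to a simple graph $G$ on $\{1,\dots,N\}$ whose number of edges satisfies $1\le|G|\le kN$. The rule may know $m,n,d,k$ and $\delta$, and it need not be based on a distance. We write $|G_i|$ for the degree of node $i$.

Let $R_1$ and $R_2$ count the edges within the two samples, and $R$ the edges between them. Without a subscript, $\bE$ and $\bV$ refer to the permutation distribution of the labels. The weighted statistic is $R_w=qR_1+pR_2$. Since $v_iv_j+pq$ equals $q$, $p$ and $0$ on the three kinds of edges,
\[
R_w=T+pq|G|,\qquad T=\sum_{\{i,j\}\in G}v_iv_j=q^2R_1+p^2R_2-pqR .
\]
We standardize as in Section 7 of \citet{ccs}. As $\bE(v_iv_j)=-pq/(N-1)$ for $i\ne j$, this gives
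\begin{equation}\label{eq:Z}
Z_w=\frac{R_w-\bE(R_w)}{pq\sqrt{|G|}}=\frac{T}{pq\sqrt{|G|}}+\frac{\sqrt{|G|}}{N-1},
\end{equation}
and the last term tends to zero. The variance formula in the proof of their Theorem 3.1 shows that $\bV(R_w)\le(1+o(1))p^2q^2|G|$, with asymptotic equality if $\max_i|G_i|=o(N)$. The test rejects when $Z_w>z$, for a fixed $z>0$. We call a rule \emph{consistent} if $Z_w\to\infty$ in probability, uniformly over $\theta$ and over $\mu$ with $\|\mu\|_2=\delta$.

The lower bounds average over alternatives. For $t\ge0$, let $\bP_t$ and $\bE_t$ refer to the model
\begin{equation}\label{eq:model}
X=t\,v\mu^\top+W .
\end{equation}
Here $y$ is uniform among the zero-one vectors with $m$ ones, $\mu$ is uniform on the sphere of radius $\delta$, $W$ has independent standard normal entries, and the three are independent. Thus $\bP_1$ is a mixture of alternatives with $\theta=-p\mu$, and $\bP_0$ is a null distribution.

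Polynomial time refers to randomized algorithms that may use polynomially many bits of advice. As is customary in reductions to Gaussian models, we treat real arithmetic and draws from explicit univariate densities as exact; see \citet{mw} on discretization. The computational lower bound rests on the following nonuniform form of the partite planted clique conjecture \citep[Conjecture 2.3]{bb}.

\begin{assumption}\label{as:pc}
Split $\nu$ vertices into $h$ parts of equal size. Consider the Erd\H{o}s--R\'enyi graph with edge probability $1/2$, and the same graph with a clique added on one uniformly chosen vertex from each part. For any $\epsilon>0$ and any sequence with $\nu\to\infty$ and $h\le\nu^{1/2-\epsilon}$, no polynomial-time test distinguishes the two with both error probabilities tending to zero.
\end{assumption}

\section{Limits of the weighted edge-count test}\label{sec:limits}

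Define
\[
\sst=\min\Big\{\frac{1-a}2,\ 1-a-\frac b2\Big\},\qquad
\sco=\min\Big\{\frac12,\ 1-a-\frac b2\Big\}.
\]

\begin{theorem}\label{thm:lower}
In the regime \eqref{eq:regime}, suppose that either
\begin{enumerate}[(A)]
\item $s<\sst$ and the graph rule is arbitrary, or
\item $s<\sco$, the rule runs in polynomial time, and Assumption~\ref{as:pc} holds.
\end{enumerate}
Then, for every $z>0$,
\[
\limsup_{N\to\infty}\bP_1(Z_w>z)\le\frac1{1+z^2}.
\]
In particular, the rule is not consistent.
\end{theorem}

The right side is the bound that Cantelli's inequality gives under the null hypothesis. It is about $0.27$ at $z=1.645$. No condition is placed on the degrees, which matters because distance-based graphs tend to have hubs in high dimension. If the rule uses only Euclidean distances, as the $k$-MST does, the law of $Z_w$ depends on $(\theta,\mu)$ only through $\delta$. The bound then holds at every single alternative.

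\begin{remark}
It is not enough to show that the two samples cannot be told apart without the labels. When $b>1-a$ and $\sst<s<(1-a)/2$, the laws of $X$ under $\bP_1$ and $\bP_0$ merge in total variation (see the proof of Lemma~\ref{lem:detect}), and yet a consistent rule exists. The test adds up very small biases over many edges, so the proof must control the size of these biases.
\end{remark}

The proof, in Appendix~\ref{app:lower}, does this in three steps. We first show that the unlabeled mixture cannot be detected even at a polynomially stronger signal. This implies that the correlation between any statistic available to the rule and a product of a few labels is determined, to any polynomial accuracy, by Hermite polynomials of bounded degree. Bounds on these polynomials then give the first two moments of $Z_w$, after the largest hubs are removed.

\section{Power analysis}\label{sec:power}

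Both bounds are sharp.

\begin{theorem}\label{thm:upper}
In the regime \eqref{eq:regime}, the following hold.
\begin{enumerate}[(i)]
\item If $s>1/2$, the Euclidean MST is consistent.
\item If $s>\sco$, some polynomial-time rule is consistent.
\item If $s>\sst$, some rule is consistent. If $s>(1-a)/2$, its graph can be taken to be a spanning path.
\end{enumerate}
\end{theorem}

Two preprocessing steps simplify the constructions. First, replace each $X_i$ by $X_i-\bar X+W_0/\sqrt N$, where $W_0\sim\cN(0,I_d)$ is drawn independently. The rows are then independent $\cN(v_i\mu,I_d)$ vectors given $y$, whatever $\theta$ is. Second, replacing $X$ by $tX+\sqrt{1-t^2}\,W'$, with fresh noise $W'$, lowers $s$ to any desired value. All our constructions are rotation invariant. It therefore suffices to analyze them under $\bP_1$, conditionally on $(y,\mu)$, for $s$ just above the claimed threshold.

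\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) With probability tending to one, for all $i\ne j$,
\[
\|X_i-X_j\|_2^2=2d+(y_i-y_j)^2\delta^2+O\big((\sqrt d+\delta)\log N\big).
\]
Every within-sample distance is then smaller than every between-sample distance. So the MST has $R_1=m-1$, $R_2=n-1$ and $R=1$, which gives $T\sim m$ and $Z_w\sim\sqrt N$.

(ii) By (i), only the case $\sco<1/2$ remains. There we join the pairs with large inner products. The calculation is in Appendix~\ref{app:upper}.

(iii) By (ii) and the preprocessing, we may assume $(1-a)/2<s<1-a$. For a zero-one vector $y'$ with $m$ ones, put $v'=y'-p\mathbf 1$ and $\varrho(y')=\langle v,v'\rangle/(mq)$. Let $\hat y$ maximize $\|X^\top v'\|_2$. The vector $X^\top v'/\sqrt{mq}$ has law $\cN(\sqrt{mq}\,\varrho(y')\mu,I_d)$. By Gaussian concentration, with probability tending to one its norm is within $O(\sqrt{m\log N})$ of $\{d+mq\varrho(y')^2\delta^2\}^{1/2}$ for each of the at most $N^m$ candidates. Comparing $\hat y$ with $y$, and using $m\delta^2=o(d)$, we get
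\[
1-\varrho(\hat y)^2=O_P\big(\delta^{-2}\sqrt{d\log N/m}\big)=o_P(1).
\]
Since $\varrho\ge-p/q$, it follows that $\varrho(\hat y)\to1$ in probability. Thus all but $o_P(m)$ of the rows selected by $\hat y$ are in Sample 1. Let $G$ be a spanning path that visits the selected rows first. Then $R_1=m-o_P(m)$ and $R\le2m$. Hence $T\ge m-o_P(m)$ and $Z_w\ge(1-o_P(1))\sqrt N$.
\end{proof}

\begin{corollary}\label{cor:gap}
In the regime \eqref{eq:regime}, the threshold exponent for consistency over all graph rules is $\sst$. Under Assumption~\ref{as:pc}, the threshold exponent over polynomial-time rules is $\sco$, and the Euclidean MST attains it when $2a+b\le1$. The two exponents differ if and only if $b<1-a$.
\end{corollary}

For example, let $m=\sqrt N$ and allow $O(N)$ edges. Some spanning path makes the test consistent once $\|\mu\|_2\ge N^{1/8+\epsilon}$. The MST does so once $\|\mu\|_2\ge N^{1/4+\epsilon}$. Under Assumption~\ref{as:pc}, no efficient choice of metric, embedding or graph can lower the exponent $1/4$.

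\section{Asymptotics}\label{sec:asym}

For a general graph, $Z_w$ need not be normal even under the null hypothesis. With two conditions on the graph, Theorem~\ref{thm:lower} improves to the statement that the power tends to the level.

\begin{theorem}\label{thm:normal}
In either case of Theorem~\ref{thm:lower}, suppose also that
\[
p^2|G|\to\infty\quad\text{and}\quad \max_i|G_i|/\sqrt{|G|}\to0
\]
in $\bP_1$-probability. Then $Z_w\overset{\mathcal D}{\to}\cN(0,1)$ under $\bP_1$, and the permutation distribution of $Z_w$ converges to $\cN(0,1)$ in probability. Hence the power under $\bP_1$ of the level-$\alpha$ test tends to $\alpha$, with either the normal or the permutation critical value.
\end{theorem}

Appendix~\ref{app:normal} proves this by the method of moments.

\begin{remark}
The degree condition follows from the conditions of Theorem 5.1 in \citet{ccs}, which force $\max_i|G_i|^3=o(|G|^{3/2})$. The other condition says that $\bE(R_1)\to\infty$. If instead $\bE(R_1)\to0$, then $R_w=p(|G|-R)$ for most labelings, and the permutation critical value of $Z_w$ can tend to zero. Theorem~\ref{thm:lower} still holds in that case, but it says nothing about the permutation test.
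\end{remark}

\section{Relation to the original edge-count test}\label{sec:relation}

When $m<n$, the observations of Sample 1 lie slightly farther from the pooled mean. Their expected squared distance from it is larger by $(q-p)\delta^2$. A graph can record this in its degrees at almost no cost. The weights in $R_w$ cancel the linear effect of the degrees, and so they cancel this signal along with the noise. The original statistic $Z_o=(\bE(R)-R)/\sqrt{\bV(R)}$ keeps it.

\begin{theorem}\label{thm:original}
In the regime \eqref{eq:regime} with $s>(1-a)/2$, there is a polynomial-time rule with at most $N$ edges for which $Z_o\to\infty$ in probability, uniformly over $\theta$ and over $\mu$ with $\|\mu\|_2=\delta$.
\end{theorem}

\begin{proof}
Preprocess as in Section~\ref{sec:power}, so that $s<1/2$. Let $J=\{i:\|X_i\|_2^2\le d\}$. Then $|J|/N\to1/2$ in probability. Let $G$ be a uniformly random cycle through $J$, or a single edge if $|J|<3$.

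Let $\pi(x)$ be the probability that $\chi_d^2(x)\le d$. Then $-\pi'(x)$ is the density of $\chi^2_{d+2}(x)$ at $d$. This is a mixture of central $\chi^2_{d+2+2j}$ densities, with $j$ Poisson of mean $x/2$. It is therefore of order $d^{-1/2}$, uniformly over $x\le\delta^2=o(\sqrt d)$. Hence $Y=-\sum_{i\in J}v_i$ has mean
\[
mq\{\pi(p^2\delta^2)-\pi(q^2\delta^2)\}\asymp m\delta^2/\sqrt d
\]
and variance at most $m$. Since $s>(1-a)/2$, we get $Y/\sqrt m\to\infty$ in probability.

We use the formula \citep[Section 2]{ccs}
\begin{multline*}
\bV(R)=\frac{mn(m-1)(n-1)}{N(N-1)(N-2)(N-3)}\bigg\{4|G|-\frac{8|G|^2}{N(N-1)}\\
+\frac{(n-m)^2-(N-2)}{(m-1)(n-1)}\Big(\sum_i|G_i|^2-\frac{4|G|^2}N\Big)\bigg\}.
\end{multline*}
It gives $\bV(R)=O(m)$, because all degrees are at most two. Let $\hat p=p-Y/|J|$ be the proportion of Sample 1 in $J$, so that $\hat p\le m/|J|=o_P(1)$. Given the data and labels, $R$ has the permutation distribution for a cycle of length $|J|$. Its mean is $2|J|\hat p(1-\hat p)+O(1)$, and the same formula bounds its variance by $O(m)$. Since $\bE(R)=2|J|pq+O(1)$,
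\[
\bE(R)-R=2Y(1-p-\hat p)+O_P(\sqrt m).
\]
Dividing by $\sqrt{\bV(R)}$ completes the proof.
\end{proof}

The generalized edge-count statistic is at least $Z_o^2$, so it also diverges on this graph. Now suppose that $(1-a)/2<s<\sco$ and that Assumption~\ref{as:pc} holds. Then these two tests are consistent on an efficiently computed graph, while the weighted test is consistent on none with at most $kN$ edges. The alternative is a pure shift in location.

\section{Conclusion}\label{sec:conclusion}

For unbalanced Gaussian samples in dimension of order $N$, we have found the best detection exponent that the weighted edge-count test can reach with a given number of edges. For sparse graphs, and under the partite planted clique conjecture, reaching it is computationally infeasible. Two efficient ways of detecting a squared shift just above $\sqrt{N/m}$ remain. One is to raise the average degree to about $n/m$, the ratio of the sample sizes. The other is to use the degree information that the weights remove.

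Our thresholds do not resolve constants or logarithmic factors. We also have not determined whether the Euclidean $k$-MST attains $\sco$ when $2a+b>1$, where our construction uses inner products.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We treat the two cases together. In case (A), call every randomized procedure \emph{allowed} and put $s_*=(1-a)/2$. In case (B), the allowed procedures are those that run in polynomial time, and $s_*=\min\{1/2,1-a\}$. In both cases
\[
s<s_*\le\min\{1/2,1-a\}.
\]
For a matrix, $\|\cdot\|$ is the operator norm. For a function of $X$, $\|\cdot\|_r$ is the norm in $L^r(\bP_0)$.

\subsection{The unlabeled data}

\begin{lemma}\label{lem:detect}
For any $s<s_*$, no allowed test based on $X$ distinguishes $\bP_0$ from $\bP_1$ with both error probabilities tending to zero, even along a subsequence.
\end{lemma}

\begin{proof}
\emph{Case (A).} Let $(v',\mu')$ be an independent copy of $(v,\mu)$. The second moment under $\bP_0$ of the likelihood ratio of $X$ is
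\[
\bE_1\exp\{\langle v,v'\rangle\langle\mu,\mu'\rangle\}\le\bE_1\exp\{\delta^4\langle v,v'\rangle^2/(2d)\}.
\]
The variable $\langle v,v'\rangle$ is a centered hypergeometric count with $m$ draws. By Hoeffding's inequality, its absolute value exceeds $x$ with probability at most $2e^{-2x^2/m}$. Since $m\delta^4/d\to0$, the second moment tends to one. So the total variation distance tends to zero.

\emph{Case (B).} Choose $\epsilon\in(0,1/2)$ with $s+2\epsilon<s_*$. Put $h=\lceil N^{1/2-\epsilon}\rceil$ and $L=\lfloor\min(N,d)/h\rfloor$. Take an instance of the problem in Assumption~\ref{as:pc} with $2h$ parts of size $L$, and keep the adjacency matrix between the first $h$ parts and the last $h$. Its entries are independent fair bits, except that a planted clique forces ones on the support of $uw^\top$. Here $u$ and $w$ are zero-one vectors with a single one in each part.

Let $\varphi$ be the standard normal density and $\tau=1/\log N$. Let $g_1$ be the $\cN(\tau,1)$ density conditioned on $|x|\le\frac12\log N$. For large $N$ we have $g_1\le2\varphi$, so $g_0=2\varphi-g_1$ is a density. Replace each one by a draw from $g_1$ and each zero by a draw from $g_0$. Append noise columns until there are $d$ columns, and pad $w$ with zeros. The resulting matrix $Y$ is standard normal noise if there is no clique. Otherwise it is $\tau uw^\top$ plus such noise, up to an error $o(1)$ in total variation.

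We next turn $u$ into a centered label vector. Split $\{1,\dots,N\}$ into blocks $J_1,\dots,J_h$ and write $m=m_1+\dots+m_h$, both as evenly as possible. Let $B$ be an $N\times hL$ matrix with independent columns. The column of a vertex in part $j$ is $\mathbf 1_S-p\mathbf 1_{J_j}$, where $S$ is a uniform $m_j$-subset of $J_j$. For every possible $u$ we then have $Bu=y-p\mathbf 1$, where $y$ is a zero-one vector with exactly $m$ ones.

Put $\rho=m/h+1$. A column in part $j$ has squared norm at most $2\rho$. Its covariance matrix has norm at most $2m_j/|J_j|$, and its mean has squared norm $(m_j-p|J_j|)^2/|J_j|\le4/|J_j|$. As $L\le|J_j|$, the mean of the block diagonal matrix $BB^\top$ has norm at most $6\rho$.

We use the matrix Chernoff bound \citep{tropp}: if independent positive semidefinite $N\times N$ matrices have norms at most $r$, and the mean of their sum has norm at most $M$, then the sum has norm above $x\ge eM$ with probability at most $N(eM/x)^{x/r}$. It allows us to fix a realization of $B$ with $\|B\|^2\le12\rho\log N$.

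Let $\Lambda=\tau^2h/\delta^2$. The choice of $\epsilon$ gives $\Lambda\ge\|B\|^2$ for large $N$. With fresh noise $W'$, form
\[
\Lambda^{-1/2}BY+(I_N-BB^\top/\Lambda)^{1/2}W'.
\]
Its noise part is standard normal. Its signal, when present, is $v\mu^\top$ with $\mu=\tau w/\sqrt\Lambda$, and $\|\mu\|_2=\delta$. Finally, permute the rows and rotate $\mathbb R^d$ uniformly at random. This maps the two graph distributions to $\bP_0$ and, up to $o(1)$, to $\bP_1$. A test as in the lemma would contradict Assumption~\ref{as:pc}.
\end{proof}

\subsection{Polynomials of bounded degree}

Let $H_\gamma$, for $\gamma\in\{0,1,\dots\}^{N\times d}$, be the orthonormal Hermite polynomials in $X$. The degree of $H_\gamma$ is $|\gamma|=\sum\gamma_{ic}$. Write $f^{\le\ell}$ for the projection of $f$ in $L^2(\bP_0)$ onto the polynomials of degree at most $\ell$. Let $U_\eta f(x)$ be the mean of $f(\eta x+\sqrt{1-\eta^2}\,W')$ over fresh noise $W'$, so that $U_\eta H_\gamma=\eta^{|\gamma|}H_\gamma$. Gaussian hypercontractivity \citep[Chapter 5]{janson} states that
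\begin{equation}\label{eq:hyper}
\|U_\eta f\|_2\le\|f\|_{1+\eta^2},\qquad
\|f^{\le\ell}\|_r\le(r-1)^{\ell/2}\|f^{\le\ell}\|_2\quad(r\ge2).
\end{equation}

For a set $I$ of rows, put $v_I=\prod_{i\in I}v_i$ and
\[
K_I=\sum_{|\gamma|\le\ell}\bE_1(v_IH_\gamma)\,H_\gamma .
\]
Then $\bE_1(v_If^{\le\ell})=\bE_0(fK_I)$ for every $f\in L^2(\bP_0)$. Define
\[
\lambda=\max\Big\{\frac{\delta^2}{\sqrt N},\frac1m\Big\},\qquad
\beta=\max\{\sqrt\lambda,\ \lambda p\sqrt N\},\qquad
\kappa=\lambda^2+\frac\lambda{\sqrt m}.
\]
When $s<\min\{1/2,1-a\}$, both $\lambda$ and $\beta$ are bounded by a negative power of $N$. For a random variable $Y\ge0$, we write $Y\preceq x$ if $\bE_0Y\le N^{o(1)}x$.

\begin{lemma}\label{lem:kernel}
Let $s<\min\{1/2,1-a\}$, and fix $\ell$ and $t\ge1$. Then:
\begin{enumerate}[(i)]
\item $\|K_\emptyset-1\|_2=O(\beta)$;
\item $\max_{|I|=t}|K_I|\preceq p^t\lambda^{t/2}$;
\item $\max_{|I|=3}|K_I|\preceq p^3\kappa$;
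\item $K_{\{j,l\}}=-pq/(N-1)+K'_{jl}+K''_{jl}$ for $j\ne l$, where the matrices $K'$ and $K''$ have zero diagonal, $\|K'\|\preceq p\beta$, and $\max_{j,l}|K''_{jl}|\preceq p^2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Moments of the labels.} Since $v_i$ takes two values, for $j\ge1$ we can write
\begin{equation}\label{eq:linear}
v_i^j=A_j+B_jv_i,\qquad |A_j|\le p,\quad|B_j|\le1,\quad A_1=0,\quad A_2=pq .
\end{equation}
The power sum $\sum_iv_i^j=NA_j$ vanishes for $j=1$, and is at most $m\le m^{j/2}$ in absolute value for $j\ge2$. By Newton's identities, the elementary symmetric polynomial of degree $t$ in $v$ is $O(m^{t/2})$. Dividing by $\binom Nt$ gives
\begin{equation}\label{eq:slice}
|\bE(v_I)|=O\big((p/\sqrt m)^{|I|}\big).
\end{equation}
Consider a monomial in $r$ of the $v_i$, in which $u$ of the exponents equal one. By \eqref{eq:linear} and \eqref{eq:slice}, its mean is $O(p^rm^{-u/2})$.

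\emph{Shapes.} View $\gamma$ as a bipartite multigraph with $\gamma_{ic}$ edges between row $i$ and column $c$. Keep the rows in $I$ as ordered \emph{roots}, and delete all other isolated nodes. Call the isomorphism type $\Gamma$ of the result the \emph{shape} of $\gamma$. There are $O(1)$ shapes. We have
\[
\bE_1(H_\gamma\mid y,\mu)=\prod_{i,c}\frac{(v_i\mu_c)^{\gamma_{ic}}}{\sqrt{\gamma_{ic}!}},
\]
so the coefficient $\bE_1(v_IH_\gamma)$ is a number $c_\Gamma$ that depends only on the shape.

Let $K_{I,\Gamma}$ be the part of $K_I$ with shape $\Gamma$. Let $n_\Gamma$ be the number of non-root nodes, and put $\omega_\Gamma=|c_\Gamma|N^{n_\Gamma/2}$. Orthonormality gives $\|K_{I,\Gamma}\|_2=O(\omega_\Gamma)$. By \eqref{eq:hyper}, $\bE_0\max_{|I|=t}|K_{I,\Gamma}|=O(N^{t/r}\omega_\Gamma)$ for every fixed $r\ge2$. Hence
\begin{equation}\label{eq:entry}
\max_I|K_{I,\Gamma}|\preceq\omega_\Gamma .
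\end{equation}

Suppose that $\Gamma$ has $e$ edges. By the symmetry of $\mu$, we have $c_\Gamma=0$ unless all columns have even degree. In that case there are at most $e/2$ columns, and the moment of $\mu$ is $O((\delta^2/d)^{e/2})=O((\lambda/\sqrt N)^{e/2})$. So the columns contribute $O(\lambda^{e/2})$ to $\omega_\Gamma$. Charge a factor $\sqrt\lambda$ to the row end of each edge. Then $\omega_\Gamma$ is at most a constant times the product of the following factors over the rows:
\[
\begin{array}{ll@{\qquad}ll}
\text{isolated root:}&p/\sqrt m,&\text{non-root of degree }1:&\sqrt{p\lambda},\\
\text{root of degree }j\ge1:&p\lambda^{j/2},&\text{non-root of degree }j\ge2:&p\sqrt N\lambda^{j/2}.
\end{array}
\]

The factor of a non-root row is at most $\beta$, and it is at most $\sqrt\lambda$ if the degree is odd. Every component of $\Gamma$ has an even number of edges. So, within a component, the sum of the root degrees plus the number of non-root rows of odd degree is even. It follows that $\omega_\Gamma/p^{|I|}$ is at most a constant times a product over the components, with factor
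\begin{itemize}
\item $m^{-1/2}$ for an isolated root,
\item $\beta$ for a component without roots,
\item $\lambda^{\lceil j/2\rceil}$ for any other component with $j$ roots.
\end{itemize}
Since $1/m\le\lambda$, this proves (i) and (ii). For three roots, of which $0$, $1$, $2$ or $3$ are isolated, the product is at most $\lambda^2$, $\lambda/\sqrt m$, $\lambda/m$ or $m^{-3/2}$. This proves (iii).

\emph{Two roots.} The shape without edges gives the constant $-pq/(N-1)$. Put into $K''$ the shapes whose roots lie in different components and are not both isolated. These have $\omega_\Gamma=O(p^2\kappa)$. Put the remaining shapes into $K'$. If both roots are isolated, then $\omega_\Gamma=O(p^2\beta/m)$, and by \eqref{eq:entry} the corresponding matrix has norm $\preceq N\omega_\Gamma=O(p\beta)$. If the roots are connected, then $\sqrt N\omega_\Gamma=O(p^2\lambda\sqrt N)=O(p\beta)$. It therefore suffices to show, for such a shape, that
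\begin{equation}\label{eq:op}
\|M\|\preceq N^{(n_\Gamma+1)/2},
\end{equation}
where $M_{jl}$ is the sum of $H_\gamma$ over the $\gamma$ of shape $\Gamma$ with roots $(j,l)$.

Up to a constant, $M$ is a sum over injective maps from the nodes of $\Gamma$ to the rows and columns of $X$. Color each row and column independently with a uniformly chosen node of $\Gamma$ of the same kind. Let $\tilde M$ keep only the maps that respect the colors. Then $M$ is a constant multiple of the average of $\tilde M$ over colorings, so we may fix a coloring and bound $\tilde M$.

Expand $\bE_0\operatorname{tr}(\tilde M\tilde M^\top)^r$ as a sum over cyclic sequences of $2r$ maps, in which consecutive maps agree alternately at the two roots. Each term is $O(1)$. It vanishes unless every entry of $X$ that occurs is used by at least two of the maps. Because of the colors, these maps use the entry for the same pair of nodes of $\Gamma$. So in a nonzero term each non-root node has at most $r$ distinct images.

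Take a shortest path between the roots, of length $L$ say. Its images form a closed walk of $2rL$ steps that uses each of its edges at least twice. The walk therefore visits at most $rL+1$ rows and columns. There are $n_\Gamma+1-L$ nodes off the path, so the term involves at most $r(n_\Gamma+1)+1$ rows and columns in all. Thus $\bE_0\|\tilde M\|^{2r}=O(N^{r(n_\Gamma+1)+1})$ for every fixed $r$, which gives \eqref{eq:op}.
\end{proof}

\subsection{From procedures to polynomials}

\begin{lemma}\label{lem:transfer}
Let $s<s_*$ and fix $t$. Suppose that an allowed procedure computes from $X$ numbers $f_I$, $|I|\le t$, bounded in absolute value by a fixed power of $N$. Then, for a sufficiently large constant $\ell$,
\[
\bE_1\sum_If_Iv_I=\bE_0\sum_If_IK_I+o(1).
\]
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $s+4\epsilon<s_*$, and put $\eta=N^{-\epsilon}$. Lemmas~\ref{lem:detect} and~\ref{lem:kernel} then apply also with $\bP_{1/\eta}$ or $\bP_{1/\eta^2}$ in place of $\bP_1$.

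\emph{Step 1.} Fix $C>0$, and let $\mathcal A$ be the rejection event of an allowed test. We claim that, for large $N$,
\begin{equation}\label{eq:rare}
\bP_0(\mathcal A)\le N^{-C-1}\quad\Longrightarrow\quad\bP_{1/\eta}(\mathcal A)\le N^{-C}.
\end{equation}
Suppose that this fails along a subsequence, and put $\pi=\bP_{1/\eta}(\mathcal A)>N^{-C}$. Precede the test by a random permutation of the rows and a random rotation. This changes neither probability. Let $g(x)\in[0,1]$ be the resulting rejection probability on input $x$. For every $(y,\mu)$, the function $\tilde g=g(\eta^{-1}v\mu^\top+\cdot)$ has mean $\pi$ under standard normal noise.

Under $\bP_{1/\eta^2}$ we have $U_\eta g(X)=U_\eta\tilde g(W)$. Given $(y,\mu)$, this has mean $\pi$, and by \eqref{eq:hyper}
\[
\|U_\eta\tilde g\|_2\le\pi^{1/(1+\eta^2)}\le\pi N^{C\eta^2}=(1+o(1))\pi .
\]
By Chebyshev's inequality, $U_\eta g(X)\ge N^{-C}/2$ with probability tending to one. Under $\bP_0$, Markov's inequality gives $U_\eta g(X)\le N^{-C}/4$ with probability tending to one. We can estimate $U_\eta g(X)$ to within $o_P(N^{-C})$ by running the test $\lceil N^{2C+1}\rceil$ times with fresh noise. This yields an allowed test that separates $\bP_0$ from $\bP_{1/\eta^2}$, contrary to Lemma~\ref{lem:detect}.

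\emph{Step 2.} Let $f(X)$ be the mean, over its internal randomness, of the output of an allowed procedure with values in $[-1,1]$. Fix $C>0$, and choose $\ell$ with $\eta^{2\ell}\le N^{-4C-2}$. Put $F=U_\eta(f-f^{\le\ell})$. Then $\|F\|_2\le\eta^\ell$, so
\[
\bP_0(|F|>N^{-C})\le N^{-2C-2}.
\]

The function $F$ can be approximated by an allowed procedure. Indeed, $U_\eta f(X)$ and the polynomially many coefficients $\bE_0(fH_\gamma)$, $|\gamma|\le\ell$, are means of variables that we can simulate and whose variances are at most one. Under both $\bP_0$ and $\bP_{1/\eta}$, all entries of $X$ lie in $[-N,N]$ except with exponentially small probability, and then these $H_\gamma(X)$ are polynomially bounded. Polynomially many simulations therefore give an estimate $\hat F$ with $|\hat F-F|\le N^{-C}$, outside an event of probability at most $N^{-2C-2}$ under either law.

Apply \eqref{eq:rare}, with $2C$ in place of $C$, to the event $\{|\hat F|>2N^{-C}\}$. We obtain
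\[
\bP_{1/\eta}(|F|>3N^{-C})\le2N^{-2C}.
\]
Let $\tilde K_\emptyset$ be the analogue of $K_\emptyset$ for $\bP_{1/\eta}$ and degree $2\ell$. By \eqref{eq:hyper} and Lemma~\ref{lem:kernel}(i),
\[
\bE_{1/\eta}(U_\eta f^{\le\ell})^2=\bE_0\{(U_\eta f^{\le\ell})^2\tilde K_\emptyset\}\le3^\ell\|\tilde K_\emptyset\|_2=O(1).
\]
Also $|U_\eta f|\le1$, so $\bE_{1/\eta}F^2=O(1)$. The Cauchy--Schwarz inequality now gives $\bE_{1/\eta}|F|=O(N^{-C})$. Replacing $X$ by $\eta X+\sqrt{1-\eta^2}\,W'$ turns $\bP_{1/\eta}$ into $\bP_1$ and keeps the labels. Hence
\[
\bE_1(fv_I)-\bE_0(fK_I)=\bE_1\{(f-f^{\le\ell})v_I\}=\bE_{1/\eta}(Fv_I)=O(N^{-C}).
\]

Apply this to $f_I$, rescaled to $[-1,1]$, where for each $N$ the set $I$ with the largest error is supplied as advice. There are $O(N^t)$ sets $I$, so the lemma follows by taking $C$ large.
\end{proof}

\subsection{The first two moments}

Put $\zeta=\lambda p\sqrt{kN}$ and $\Delta=\min\{kN,N/p\}$. Since $s<1-a-b/2$ and $b<1$, the number $\zeta$ is bounded by a negative power of $N$. Using $\Delta\le kN$ for the first term of $\kappa$, and $\Delta\le(kN\cdot N/p)^{1/2}$ for the second, we get $p^2\kappa\Delta\le\zeta^2+\zeta$. Let
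\[
\Xi=\max_{j,l}|K''_{jl}|+p^{-1}\max_{|I|=3}|K_I| .
\]
Lemma~\ref{lem:kernel} then gives
\begin{equation}\label{eq:Xi}
\Delta\,\bE_0\Xi\to0,\qquad p^{-1}\bE_0\|K'\|\to0 .
\end{equation}
It also gives, for every vector $w$ with nonnegative entries,
\begin{equation}\label{eq:quad}
\sum_{j\ne l}w_jw_lK_{\{j,l\}}\le\|K'\|\,\|w\|_2^2+\Xi\,\|w\|_1^2 .
\end{equation}
Each expectation below is evaluated in the same way. We make the expression multilinear in $v$ by \eqref{eq:linear}, and then use Lemma~\ref{lem:transfer} to replace $v_I$ by $K_I$ and $\bE_1$ by $\bE_0$. The coefficients are polynomially bounded and can be computed from $G$ in polynomial time.

\emph{Removing the hubs.} Let $\cH=\{i:|G_i|>p|G|\log N\}$, so that $|\cH|\le2/(p\log N)$. By Lemma~\ref{lem:kernel}(ii),
\[
\bE_1\sum_{i\in\cH}y_i\le\frac2{p\log N}\Big(p+\bE_0\max_i|K_{\{i\}}|\Big)+o(1)\to0 .
\]
So, with probability tending to one, all hubs are in Sample 2. On that event
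\[
T=T'-p\sum_jw_jv_j+p^2e_\cH .
\]
Here $T'$ is the sum of $v_iv_j$ over the subgraph $G'$ of edges that avoid $\cH$, and $e_\cH$ is the number of edges inside $\cH$. The weight $w_j$ is the number of neighbors of $j$ in $\cH$ if $j\notin\cH$, and zero otherwise. The last term is negligible, since $p^2e_\cH/(p\sqrt{|G|})\le p\sqrt{e_\cH}\le p|\cH|\to0$.

For the middle term, we have $\|w\|_1\le|G|$ and $\|w\|_2^2\le|\cH||G|$. Together with $\|w\|_1^2\le N\|w\|_2^2$, these give $\|w\|_1^2\le\Delta|G|$. By \eqref{eq:quad},
\[
\bE_1\frac{(\sum_jw_jv_j)^2}{|G|}
\le\frac2{p\log N}\,\bE_0\Big(p|K_\emptyset|+\max_j|K_{\{j\}}|+\|K'\|\Big)+\Delta\,\bE_0\Xi+o(1),
\]
which tends to zero. In view of \eqref{eq:Z}, we have $Z_w=Z'+o_P(1)$ under $\bP_1$, where $Z'=T'/(pq\sqrt{|G|})$.

\emph{The remaining edges.} By Lemma~\ref{lem:kernel}(ii), $|\bE_1Z'|\le N^{o(1)}\zeta+o(1)\to0$. Expand $\bE_1Z'^2$ over ordered pairs of edges of $G'$.
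\begin{itemize}
\item Pairs of equal edges contribute at most $\bE_0|K_\emptyset|+N^{o(1)}\sqrt\lambda=1+o(1)$.
\item Pairs of disjoint edges contribute at most
\[
kN(pq)^{-2}\,\bE_0\max_{|I|=4}|K_I|\le N^{o(1)}\zeta^2\to0 .
\]
\item A pair $\{i,j\},\{i,l\}$ with $j\ne l$ gives the term $pqK_{\{j,l\}}+B_2K_{\{i,j,l\}}$. By \eqref{eq:quad}, the pairs meeting at $i$ sum to at most $p|G'_i|\,\|K'\|+2p|G'_i|^2\,\Xi$. We have $\sum_i|G'_i|\le2|G|$ and
\[
|G'_i|\le\min\{N,\ pkN\log N\}\le p\Delta\log N .
\]
So these pairs contribute $O(p^{-1}\bE_0\|K'\|+\Delta\log N\,\bE_0\Xi)$. This tends to zero, because both limits in \eqref{eq:Xi} hold at a polynomial rate.
\end{itemize}
Thus $\bE_1Z'^2\le1+o(1)$. For any $x>0$,
\[
\bP_1(Z'>x)\le\frac{\bE_1(Z'+1/x)^2}{(x+1/x)^2}\le\frac1{1+x^2}+o(1).
\]
Letting $x$ increase to $z$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}(ii)}\label{app:upper}

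After preprocessing, we may assume that $1-a-b/2<s<1/2$ and that $\mu$ points along the first axis. All expectations are conditional on $(y,\mu)$. Put $\rho=k/N$ and $\lambda_0=\delta^2/\sqrt d$. The quantities $m^2\rho\lambda_0^2$, $m\lambda_0$ and $m\delta^2$ all grow as positive powers of $N$. Let $\bar\Phi$ be the standard normal tail function, and define $t>0$ by $\varphi(t)=\rho$, so that $t\asymp\sqrt{\log N}$. Join $i$ and $j$ when
\[
\langle X_i,X_j\rangle\ge t\sqrt d .
\]
If the result is empty or has more than $kN$ edges, the rule returns a single edge. We analyze the graph before this correction, and show that the correction has vanishing probability.

For $u,w\in[-1,1]$, let $\Pi(u,w)$ be the probability that independent $\cN(u\mu,I_d)$ and $\cN(w\mu,I_d)$ vectors are joined. Let $Y$ and $Y'$ be their first coordinates, and let $r$ be the norm of the other coordinates of the first vector. With $\xi=(t\sqrt d-YY')/r$,
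\[
\Pi(u,w)=\bE_1\bar\Phi(\xi),\qquad
\frac{\partial^2\Pi}{\partial u\,\partial w}=\delta^2\,\bE_1\Big\{\frac{\varphi(\xi)}r\Big(1+\frac{\xi YY'}r\Big)\Big\}.
\]
We have $|Y|,|Y'|\le\delta+\log N$ and $|r-\sqrt d|\le\log N$, except on an event whose probability is smaller than every power of $N$. That event is negligible by the Cauchy--Schwarz inequality. Outside it, $YY'/r$ and $\xi-t$ are bounded by a negative power of $N$, since $s<1/2$. Hence, uniformly in $u$ and $w$,
\[
\Pi\sim\bar\Phi(t)=o(\rho),\qquad \frac{\partial^2\Pi}{\partial u\,\partial w}\sim\rho\lambda_0 .
\]
In particular, $|G|\le kN$ with probability tending to one. Using $mq=np$ and $p+q=1$,
\[
\bE_1T=\frac{(mq)^2}2\{\Pi(q,q)-2\Pi(q,-p)+\Pi(-p,-p)\}+O(m\rho)\sim\frac{m^2\rho\lambda_0}2 .
\]

Given $X_i=x$, the pair $\{i,j\}$ is joined with probability $\pi(x,v_j)$, where $\pi(x,w)=\bar\Phi\{(t\sqrt d-w\delta x_1)/\|x\|_2\}$. The Hoeffding decomposition gives
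\[
\bV_1(T)\le\sum_{i<j}v_i^2v_j^2\,\Pi(v_i,v_j)+\sum_iv_i^2\,\bE_1\Big\{\sum_{j\ne i}v_j\pi(X_i,v_j)\Big\}^2 .
\]
The first sum is $O(m^2\rho)$. The sum in braces equals
\[
mq\{\pi(X_i,q)-\pi(X_i,-p)\}-v_i\pi(X_i,v_i).
\]
By the mean value theorem, it is $O(m\rho\lambda_0(1+\delta^{-1}\log N))$ outside a negligible event of the same kind as above. Therefore
\[
\frac{\bV_1(T)}{(\bE_1T)^2}=O\Big(\frac1{m^2\rho\lambda_0^2}+\frac1m+\frac{\log^2N}{m\delta^2}\Big)\to0 .
\]
So, with probability tending to one, the graph is nonempty and
\[
Z_w\ge\frac T{p\sqrt{kN}}=\frac T{m\sqrt\rho}\ge\frac{m\sqrt\rho\,\lambda_0}4 .
\]
The right side tends to infinity. \qed

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

We keep the notation of Appendix~\ref{app:lower}. Put $\sigma=p\sqrt{|G|}$ and $D=\max_i|G_i|$. Choose $\epsilon_N\to0$ so slowly that
\begin{equation}\label{eq:good}
\sigma\ge1/\epsilon_N,\qquad D\le\epsilon_N\sqrt{|G|}
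\end{equation}
with $\bP_1$-probability tending to one. When \eqref{eq:good} fails, let the rule return a fixed graph that satisfies it and has at most $kN$ edges. The modified rule is still allowed, so we may assume that \eqref{eq:good} always holds.

Fix $r\ge1$ and expand $\{T/(pq\sqrt{|G|})\}^r$ over $r$-tuples of edges. Each tuple forms a multigraph, and we group the tuples by its isomorphism type. Suppose that a type has $V$ nodes, $c$ components, and $u$ nodes of degree one, where degrees count multiplicity. Then $V\ge2c$ and $V-r\le u/2$. The type is realized by $O(|G|^cD^{V-2c})$ tuples. This count, multiplied by $p^V/\sigma^r$, is
\begin{equation}\label{eq:count}
O(\epsilon_N^{V-2c}\sigma^{V-r}).
\end{equation}

Expand the monomial of each tuple by \eqref{eq:linear}, and apply Lemma~\ref{lem:transfer}. The coefficient of $v_I$ is at most $p^{V-|I|}$ in absolute value, and it vanishes unless $I$ contains all nodes of degree one. We have $1\le\sigma\le p\sqrt{kN}$. So, by \eqref{eq:count} and Lemma~\ref{lem:kernel}(ii), the terms with $I\ne\emptyset$ contribute at most
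\[
N^{o(1)}(p\sqrt{kN})^{u/2}\lambda^{\max(u,1)/2}\le N^{o(1)}\max\{\sqrt\zeta,\sqrt\lambda\}\to0 .
\]

The term with $I=\emptyset$ occurs only when $u=0$, and then $V\le r$. By \eqref{eq:count} and Lemma~\ref{lem:kernel}(i), it is negligible unless $V=2c=r$. In that case the tuple consists of $r/2$ disjoint edges, each used twice. There are $(1+o(1))(r-1)!!\,|G|^{r/2}$ such tuples, and each gives $(pq)^rK_\emptyset$. Hence the $r$th moment tends to $(r-1)!!$ for even $r$, and to zero for odd $r$. With \eqref{eq:Z}, this proves the normal limit under $\bP_1$.

For the permutation distribution on a fixed graph satisfying \eqref{eq:good}, repeat the calculation with $\bE(v_I)$ in place of $K_I$. By \eqref{eq:slice}, these numbers obey the same bounds. So the permutation moments converge to the normal moments, uniformly over such graphs. The permutation critical value therefore converges to the normal one, and the power tends to $\alpha$. \qed

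\end{document}
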